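# Sharp Bounds on the Uniform Distance between Smoothed and Empirical Lorenz Curves with an Application to Boundary Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a smoothed Lorenz curve can be to the empirical one when the smoothed density must also be accurate, both in the uniform norm. Consider an i.i.d. sample from a bounded continuous density $f$ on $[0,\infty)$, with an arbitrary tail. Let $\delta_n\to0$ with $\delta_n\ge n^{-c}$ for some $c<1/2$. With probability approaching one, every density within $\delta_n$ of $f$ has a generalized Lorenz curve at distance at least

$$\Big(\frac3{64}-o(1)\Big)\frac{\|f\|_\infty^2\log^2(n\delta_n^2)}{n^2\delta_n^3}$$

from the empirical curve. Suppose that $f$ is Hölder smooth of known order, $f(0)>0$, and $\delta_n$ is of larger order than the minimax rate. Then one nonnegative estimator attains this bound, together with the corresponding sharp bounds for the normalized Lorenz curve and the distribution function. Estimators based on a compactly supported, mean-zero kernel of bounded variation and a nonrandom bandwidth of polynomial order miss the bound by a factor of at least $2\sqrt3$, however the boundary is corrected.

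## 1 Introduction

In this note, we ask how far the simultaneous convergence results of Kanaya and Bhattacharya (2017, henceforth KB) can be improved. KB construct a proper, smooth estimator of an income distribution function (CDF) on $[0,\infty)$. They prove that the estimator and its derivative both converge uniformly, and use this to obtain a delta method for the Lorenz curve under thick tails. The two requirements conflict. The Lorenz curve calls for little smoothing, and the bandwidth that KB use for it leaves a bound on the density error of larger order than $n^{-1/4}$. We identify the part of this conflict that no method can remove.

We measure the effect of smoothing by the uniform distance from the empirical Lorenz curve, which is the remainder that smoothing adds to the delta method. For bounded continuous densities, Theorem 1 bounds this distance below in terms of the density error $\delta_n$. The bound has order $n^{-2}\delta_n^{-3}\log^2n$ and an explicit constant, and it applies even to procedures that know $f$. For Hölder densities with $f(0)>0$, Theorem 2 shows that the constant is exact when $\delta_n$ is of larger order than the minimax rate. The estimator that attains it is a proper density, needs no tail condition, and is at the same time as close to the empirical CDF as is possible. Theorem 3 shows that standard kernel estimators, including that of KB with a mean-zero kernel, fall short.

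Bickel and Ritov (2003) and Giné and Nickl (2009, 2010) construct rate-optimal density estimators whose integrals are asymptotically equivalent to the empirical CDF. Hjort and Walker (2001) show that ordinary kernel estimators with the optimal bandwidth lack this property. Distances from the empirical CDF or its primitive have also been studied for particular shape-constrained estimators (Kiefer and Wolfowitz, 1976; Durot and Tocquet, 2003; Balabdaoui and Wellner, 2007; Durot and Lopuhaä, 2014). Beare and Kaji (2026) give exact conditions for weak convergence of the unsmoothed Lorenz process. These papers do not give a lower bound for the Lorenz curve that covers all smoothing methods, and we know of no earlier one. Our companion bound for the CDF is a short consequence of the oscillation theorem of Stute (1982), and we claim no novelty for it alone. The contributions are the Lorenz bound, its exact constant, and the joint attainment of the bounds under nonnegativity.

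Several of our tools have earlier sources. Fitting a density inside a tube around the empirical CDF is the idea of the taut string (Davies and Kovac, 2004; see Lifshits and Setterqvist, 2015, for the Brownian case), and Giné and Nickl also use such a constraint. Lemmas 1 and 3 are variants of the functional law of Deheuvels and Mason (1992). Donoho (1994) reduces uniform-norm constants to deterministic extremal problems. Our extremal problem, Lemma 2, is a two-constraint relative of the inequalities of Sz.-Nagy (1941), and uses a duality surveyed by Arestov (1996).

Section 2 states the lower bound. Section 3 constructs the estimator and compares it with kernel estimators. The theorems are proved in the Appendix.

## 2 A lower bound for the smoothed Lorenz curve

Let $X_1,\dots,X_n$ be i.i.d. with CDF $F$ and density $f$ on $[0,\infty)$. Write $F_n$ for the empirical CDF and $\bar X$ for the sample mean. For a CDF $G$ on $[0,\infty)$ with mean $\mu(G)$, the generalized and normalized Lorenz curves are

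$$\alpha(G)(p):=\int_0^pG^{-1}(u)\,du,\qquad L(G)(p):=\frac{\alpha(G)(p)}{\mu(G)},\qquad p\in[0,1).$$

For a probability density $g$ on $[0,\infty)$ with CDF $G$, define

$$\begin{aligned}\Delta_f(g)&:=\|g-f\|_\infty,&\Delta_F(g)&:=\|G-F_n\|_\infty,\\ \Delta_\alpha(g)&:=\|\alpha(G)-\alpha(F_n)\|_\infty,&\Delta_L(g)&:=\bar X\,\|L(G)-L(F_n)\|_\infty,\end{aligned}$$

with $\Delta_L(g):=\infty$ if $\mu(G)=\infty$.

The Lorenz map is nonlinear, but $\Delta_\alpha$ has a linear expression. We have the conjugacy relations (Ogryczak and Ruszczyński, 2002)

$$\alpha(G)(p)=\int_0^\infty(p-G)_+=\sup_{x\ge0}\Big\{px-\int_0^xG\Big\},\qquad\int_0^xG=\sup_{p\in[0,1)}\{px-\alpha(G)(p)\}.$$

Neither supremum operation increases uniform distances. Hence, with no moment condition,

$$\Delta_\alpha(g)=\sup_{x\ge0}\Big|\int_0^x[F_n(y)-G(y)]\,dy\Big|.\tag{1}$$

We impose the following conditions on the density and on the target accuracy $\delta_n$:

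**C.1** $f$ is continuous on $[0,\infty)$ and $M:=\sup_xf(x)<\infty$.

**C.2** $\delta_n$ is nonrandom, $\delta_n\to0$, and $\delta_n\ge n^{-c}$ for some $c\in(0,1/2)$ and all large $n$.

Put $\ell_n:=\log(n\delta_n^2)$ and $h_n:=2M\ell_n/(n\delta_n^2)$, and define

$$\varepsilon_{1,n}:=\frac{\delta_nh_n}8=\frac{M\ell_n}{4n\delta_n},\qquad\varepsilon_{2,n}:=\frac{3\delta_nh_n^2}{256}=\frac{3M^2\ell_n^2}{64\,n^2\delta_n^3}.\tag{2}$$

A statement holds "w.p.a. 1" if it holds on events whose probabilities tend to one. Throughout, $f$ is fixed as $n\to\infty$.

**Theorem 1** *Suppose that **C.1** and **C.2** hold, and let $\gamma>0$. Then, w.p.a. 1, every probability density $g$ on $[0,\infty)$ with $\Delta_f(g)\le\delta_n$ satisfies*

$$\Delta_\alpha(g)\ge(1-\gamma)\varepsilon_{2,n},\qquad\Delta_L(g)\ge(1-\gamma)\varepsilon_{2,n},\qquad\Delta_F(g)\ge(1-\gamma)\varepsilon_{1,n}.$$

The density $g$ may depend on the sample and on $f$ in any way. The obstruction is a chance excess or shortage of observations on an interval of length of order $h_n$, where $f$ is near its maximum. Note that the bound concerns the uniform norm. We do not prove a matching lower bound in the weaker $\mathbf L_1$ norm used in KB's Theorem 1.

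## 3 Construction of an estimator attaining the bound

To attain the bound from the data alone, we need some smoothness:

**Assumption 1** *Let $s=m+\beta$, with $m\ge0$ an integer and $\beta\in(0,1]$. The density $f$ and its derivatives up to order $m$ are bounded, $|f^{(m)}(x)-f^{(m)}(y)|\le H|x-y|^\beta$ for some $H$ and all $x,y\ge0$, and $f(0)>0$.*

KB's Assumption 1 implies ours with $s=1$. We allow $f$ to vanish away from the origin, and the mean to be infinite. The minimax rate for the density in the uniform norm is

$$r_n:=(\log n/n)^{s/(2s+1)}.$$

We begin with a pilot estimator, which may take negative values. Let $K_0$ be a polynomial on $[0,1]$, set to zero elsewhere, with $\int K_0=1$ and $\int t^jK_0(t)\,dt=0$ for $1\le j\le m$. With $d_n:=(\log n/n)^{1/(2s+1)}$, put

$$\tilde f(x):=\frac1{nd_n}\sum_{i=1}^nK_0\Big(\frac{X_i-x}{d_n}\Big),\qquad x\ge0.$$

Define $\tilde\varepsilon_{1,n}$ and $\tilde\varepsilon_{2,n}$ by replacing $M$ in (2) with $\tilde M:=\|\tilde f\|_\infty+1/n$, and let

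$$\Lambda(g):=\max\Big\{\frac{\|g-\tilde f\|_\infty}{\delta_n},\ \frac{\Delta_F(g)}{\tilde\varepsilon_{1,n}},\ \frac{\Delta_\alpha(g)}{\tilde\varepsilon_{2,n}},\ \frac{\Delta_L(g)}{\tilde\varepsilon_{2,n}}\Big\}.$$

Let $\mathcal D$ be the countable set of continuous, compactly supported, piecewise linear probability densities on $[0,\infty)$ with rational knots and rational values at the knots. Our estimator $\hat f$ is the first element, in a fixed enumeration of $\mathcal D$, with

$$\Lambda(\hat f)\le\inf_{g\in\mathcal D}\Lambda(g)+1/n.\tag{3}$$

It depends only on the sample, $s$ and $\delta_n$. Its integral $\hat F$ is a continuously differentiable CDF.

### 3.1 Uniform convergence of the new estimator

**Theorem 2** *Suppose that Assumption 1 holds. For every $\gamma>0$ there is a constant $A$, depending on $\gamma$, $s$ and $f$, with the following property. If $\delta_n\to0$ and $\delta_n\ge Ar_n$, then, w.p.a. 1, each of the ratios*

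$$\frac{\Delta_f(\hat f)}{\delta_n},\qquad\frac{\Delta_F(\hat f)}{\varepsilon_{1,n}},\qquad\frac{\Delta_\alpha(\hat f)}{\varepsilon_{2,n}},\qquad\frac{\Delta_L(\hat f)}{\varepsilon_{2,n}}$$

*is at most $1+\gamma$. If $\delta_n\to0$ and $\delta_n/r_n\to\infty$, all four ratios converge to one in probability.*

The CDF bound and the Lorenz bound come from differently shaped fluctuations of the sample. The theorem shows that attaining one of them costs nothing in the other. It also yields the following statements about rates.

**Corollary 1** *Suppose that Assumption 1 holds, and consider estimators that are probability densities on $[0,\infty)$.*

*i) Let $\rho_n:=(\log n/n)^{(s+2)/(2s+1)}$. With $\delta_n=r_n$, we have $\Delta_f(\hat f)=O_p(r_n)$ and $\Delta_\alpha(\hat f)=O_p(\rho_n)$. No estimator has $\Delta_f=O_p(r_n)$ and $\Delta_\alpha=o_p(\rho_n)$.*

*ii) Let $s\ge1$ and $\delta_n\to0$. An estimator with $\Delta_f=O_p(\delta_n)$ and $\Delta_\alpha=o_p(1/n)$ exists if and only if $n\delta_n^3/\log^2n\to\infty$.*

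Under KB's smoothness assumption, the density can therefore be estimated at the rate $(\log n/n)^{1/3}$ with a Lorenz remainder of order $\log n/n$. At that density rate, no smaller order of remainder is possible. Part ii) says when smoothing can be negligible at order $1/n$, the order of the quadratic term in the expansion of the empirical Lorenz curve.

Since $\rho_n=o(n^{-1/2})$, the process $\sqrt n[\alpha(\hat F)-\alpha(F)]$ inherits any weak limit of its empirical counterpart in the uniform or $\mathbf L_1$ norm. For example, Beare and Kaji (2026) show that for nonnegative observations the latter has a Gaussian limit in $\mathbf L_1$ if $\int_0^\infty(1-F)^{3/2}<\infty$. KB's uniform integrability condition is not needed for this transfer.

Nonnegativity is a real constraint in the tail. Under **C.1** alone, the bound of Theorem 1 may be unattainable even when $f$ is known. To see this, take integers $n_j$ with $\sum_j1/n_j\le1/2$. Let $f$ be a multiple of $e^{-x}$ plus triangular spikes of height $4\delta_{n_j}$ and mass $1/n_j$. Center the spikes at points $x_j$ growing so fast that the interval $x_j\pm(8n_j+1)$ meets no other spike and has exponential mass $o(1/n_j)$. For $n=n_j$, this interval contains no observation with probability tending to $e^{-1}$. Yet any $g$ with $\Delta_f(g)\le\delta_n$ puts mass at least $9/(16n)$ on the spike. For large $j$, the second difference of the integral in (1), at $x_j$ with step $8n+1$, is then at least $9/2$ in absolute value. Hence $\Delta_\alpha(g)>1$.

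### 3.2 Comparison with boundary corrected kernel estimators

We allow any modification near the boundary, and any normalization that tends to one:

**Assumption 2** *i) $K$ is of bounded variation, vanishes outside $[-L_K,L_K]$, and satisfies $\int K=1$ and $\int tK(t)\,dt=0$.*

*ii) The bandwidth $b_n$ is nonrandom, $nb_n/\log n\to\infty$, and $b_n\le n^{-c}$ for some $c>0$ and all large $n$.*

*iii) The estimator $\hat f_K$ is integrable on $[0,\infty)$ and, for some random $c_n\to_p1$,*

$$\hat f_K(x)=\frac{c_n}{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big)\quad\text{for }x\ge L_Kb_n.$$

Under the conditions of KB's Theorem 3, their estimator with a mean-zero kernel has this form, and $c_n\to_p1$ by their Lemma 1. Higher-order kernels are also covered. If $\hat f_K$ is not a probability density, we put $G(x)=\int_0^x\hat f_K$ and define $\Delta_\alpha$ by (1).

**Theorem 3** *Suppose that **C.1**, **C.2** and Assumption 2 hold, and that $\Delta_f(\hat f_K)\le\delta_n$ w.p.a. 1. Then, for every $\gamma>0$, w.p.a. 1,*

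$$\Delta_F(\hat f_K)\ge(2-\gamma)\,\varepsilon_{1,n},\qquad\Delta_\alpha(\hat f_K)\ge(2\sqrt3-\gamma)\,\varepsilon_{2,n}.$$

*If also $\int t^2K(t)\,dt\ne0$ and $f$ is not an exponential density, then $\Delta_\alpha(\hat f_K)\ge c_*\varepsilon_{2,n}/\delta_n$ w.p.a. 1, for some constant $c_*>0$.*

The condition on $K$ in the last statement holds for every nonnegative kernel. KB choose such a kernel in order to obtain a proper CDF. For nonexponential $f$, this choice enlarges the Lorenz remainder by a factor of order at least $1/\delta_n$, whereas Theorem 2 obtains a proper CDF with no loss.

## References

[1] Arestov, V.V. (1996) Approximation of unbounded operators by bounded operators and related extremal problems. *Russian Mathematical Surveys* 51, 1093-1126.

[2] Balabdaoui, F. and Wellner, J.A. (2007) A Kiefer-Wolfowitz theorem for convex densities. *IMS Lecture Notes-Monograph Series* 55, 1-31.

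[3] Beare, B.K. and Kaji, T. (2026) The integrated quantile process under heavy tails. arXiv:2612.17959.

[4] Bickel, P.J. and Ritov, Y. (2003) Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033-1053.

[5] Davies, P.L. and Kovac, A. (2004) Densities, spectral densities and modality. *Annals of Statistics* 32, 1093-1136.

[6] Deheuvels, P. and Mason, D.M. (1992) Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability* 20, 1248-1287.

[7] Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99, 145-170.

[8] Durot, C. and Lopuhaä, H.P. (2014) A Kiefer-Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electronic Journal of Statistics* 8, 2479-2513.

[9] Durot, C. and Tocquet, A.-S. (2003) On the distance between the empirical process and its concave majorant in a monotone regression framework. *Annales de l'IHP, Probabilités et Statistiques* 39, 217-240.

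[10] Giné, E. and Nickl, R. (2009) An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probability Theory and Related Fields* 143, 569-596.

[11] Giné, E. and Nickl, R. (2010) Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* 16, 1137-1163.

[12] Hjort, N.L. and Walker, S.G. (2001) A note on kernel density estimators with optimal bandwidths. *Statistics and Probability Letters* 54, 153-159.

[13] Kanaya, S. and Bhattacharya, D. (2017) Uniform convergence of smoothed distribution functions with an application to delta method for the Lorenz curve. Cambridge Working Papers in Economics 1760.

[14] Kiefer, J. and Wolfowitz, J. (1976) Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 73-85.

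[15] Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32, 111-131.

[16] Lifshits, M. and Setterqvist, E. (2015) Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications* 125, 401-427.

[17] Ogryczak, W. and Ruszczyński, A. (2002) Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization* 13, 60-78.

[18] Stute, W. (1982) The oscillation behavior of empirical processes. *Annals of Probability* 10, 86-107.

[19] Sz.-Nagy, B. (1941) Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Scientiarum Mathematicarum (Szeged)* 10, 64-74.

[20] Taikov, L.V. (1968) Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Mathematical Notes* 4, 631-634.

## A Appendix

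We drop the index $n$ from $\delta$, $\ell$, $h$, $b$, $\varepsilon_1$ and $\varepsilon_2$. Under **C.2**, we have $\ell\asymp\log n$, $\log(1/h)\sim\ell$ and $nh/\log n\to\infty$, and $h$ is bounded by a negative power of $n$.

We use the theorem of Komlós, Major and Tusnády (1975) in the following form. For each $n$, the sample can be realized jointly with a standard Brownian motion $W$ so that

$$\sup_{x\ge0}\big|F_n(x)-F(x)-n^{-1/2}\{W(F(x))-F(x)W(1)\}\big|=O_p(\log n/n).\tag{4}$$

### A.1 Proof of Theorem 1

We first show that large local fluctuations occur, whatever the centering. Write

$$\tau_n(b):=\{2Mb\log(1/b)/n\}^{1/2}.$$

**Lemma 1** *Suppose that **C.1** holds and that $b$ satisfies ii) of Assumption 2. Let $\gamma\in(0,1)$, and let $J\subset(0,\infty)$ be a nondegenerate compact interval on which $f\ge(1-\gamma/2)M$. Let $\psi$ have compact support and bounded variation. Let $\mathcal Z_n$ be a nonrandom family of functions on $J$ that can be covered by $n^{O(1)}$ uniform balls of radius $1/n$. Then, w.p.a. 1,*

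$$\inf_{\zeta\in\mathcal Z_n}\sup_{x\in J}\Big|\int\psi\Big(\frac{x-y}b\Big)dF_n(y)-\zeta(x)\Big|\ge(1-\gamma)\|\psi\|_2\,\tau_n(b).$$

**Proof of Lemma 1.** We may assume $\|\psi\|_2>0$. Choose $N_n\asymp1/b$ points $x_j\in J$ such that the functions $\psi_j(y):=\psi((x_j-y)/b)$ have disjoint supports in $J$. By (4) and integration by parts, uniformly in $j$,

$$\int\psi_j\,dF_n=\int\psi_j\,dF+n^{-1/2}V_j+O_p\big(\log n/n+b/\sqrt n\big),\qquad V_j:=\int\psi_j\,d(W\circ F).$$

The remainder is $o_p(\tau_n(b))$, and $1/n=o(\tau_n(b))$. The $V_j$ are independent centered normal variables with variances at least $(1-\gamma/2)Mb\|\psi\|_2^2$.

Put $t_n:=(1-\gamma/2)\|\psi\|_2\sqrt n\,\tau_n(b)$. This is at most $\{2(1-\gamma/2)\log(1/b)\}^{1/2}$ standard deviations of $V_j$. Hence, for all large $n$ and every real $a$,

$$\Pr(|V_j-a|>t_n)\ge\Pr(|V_j|>t_n)\ge b^{1-\gamma/4}.$$

For any constants $a_j$, it follows that

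$$\Pr\big(\max_j|V_j-a_j|\le t_n\big)\le\exp(-N_nb^{1-\gamma/4}),$$

which tends to zero faster than any power of $n$. A union bound over the centers of the covering balls completes the proof. ■

**Proof of Theorem 1.** We apply Lemma 1 with $b=h$, for which $\tau_n(h)\sim\delta h$. Write $\psi_x(y):=\psi((x-y)/h)$. Since $\gamma$ is arbitrary, it suffices to prove the bounds with a fixed multiple of $\gamma$ in place of $\gamma$.

**The bound for $\Delta_\alpha$.** Take $\psi(t)=(1-8|t|/3)_+$, so that $\|\psi\|_1=3/8$ and $\|\psi\|_2=1/2$. With $U(x):=\int_0^x(F_n-G)$,

$$\int\psi_x\,d(F_n-G)=\frac8{3h}\{U(x-3h/8)-2U(x)+U(x+3h/8)\}.$$

By (1), for every $g$ and every $x\in J$,

$$\Big|\int\psi_x\,dF_n-\int\psi_xf\Big|\le\frac{32}{3h}\Delta_\alpha(g)+\frac{3h}8\|g-f\|_\infty.\tag{5}$$

The left side does not involve $g$. By Lemma 1, its supremum over $J$ is at least $(1-\gamma-o(1))\delta h/2$ w.p.a. 1. Thus $\Delta_f(g)\le\delta$ implies $\Delta_\alpha(g)\ge(1-4\gamma-o(1))\varepsilon_2$.

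**The bound for $\Delta_L$.** We need only consider $g$ with $\Delta_f(g)\le\delta$ and $\Delta_L(g)\le\varepsilon_2$. Put

$$\lambda:=\mu(G)/\bar X,\qquad g_\lambda(x):=\lambda g(\lambda x),\qquad f_\lambda(x):=\lambda f(\lambda x).$$

The generalized Lorenz curve of $g_\lambda$ is $\alpha(G)/\lambda=\bar XL(G)$. Hence $\Delta_L(g)=\Delta_\alpha(g_\lambda)$. Also $\|g_\lambda-f_\lambda\|_\infty\le\lambda\delta$.

We next check that $\lambda\to_p1$ uniformly over such $g$. We have $|G(x)-F(x)|\le\delta x$ and $\alpha(G)(1/2)=\int(1/2-G)_+$. So $\alpha(G)(1/2)$, like $\alpha(F_n)(1/2)$, converges to $\alpha(F)(1/2)>0$. The claim follows from

$$|\alpha(G)(1/2)/\lambda-\alpha(F_n)(1/2)|\le\varepsilon_2.$$

Now consider the centerings

$$\zeta_\lambda(x):=\int\psi_xf_\lambda=\int\psi_x(z/\lambda)f(z)\,dz,\qquad\lambda\in[1/2,2].$$

They are Lipschitz in $\lambda$, uniformly in $x\in J$ and $n$, because $\psi_x$ has slope $O(1/h)$ and support of length $O(h)$. So Lemma 1 applies to this family. Using (5) with $(g_\lambda,f_\lambda)$ in place of $(g,f)$ gives $\Delta_L(g)\ge(1-4\gamma-o_p(1))\varepsilon_2$, uniformly in $g$.

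**The bound for $\Delta_F$.** Take $\psi=\mathbf 1_{[0,1/4)}$, for which $\|\psi\|_2=1/2$. The left side of (5) is now at most $2\Delta_F(g)+h\Delta_f(g)/4$. Lemma 1 gives $\Delta_F(g)\ge(1-2\gamma-o(1))\varepsilon_1$. ■

### A.2 Proof of Theorem 2

The exact constants, and their compatibility, come from the following deterministic result.

**Lemma 2** *Let $I$ be a bounded interval, and let $\xi\in\mathbf L_2(I)$ satisfy $\|\xi\|_2\le1$. There is a function $u$ on $I$, with absolutely continuous derivative, such that*

$$|u''-\xi|\le1\ \text{ a.e.},\qquad|u'|\le\tfrac18,\qquad|u|\le\tfrac3{256}.$$

**Proof of Lemma 2.** Let $\mathcal U$ be the set of Lipschitz functions on $I$ with $|u'|\le1/8$ and $|u|\le3/256$. The set of distributions $\{u''+v:u\in\mathcal U,\ \|v\|_\infty\le1\}$ is convex. It is weakly compact by the Arzelà-Ascoli and Banach-Alaoglu theorems. It suffices to show that it contains $\xi$, since then $u''=\xi-v\in\mathbf L_2(I)$.

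By the separation theorem and the Cauchy-Schwarz inequality, it is enough to find, for each smooth $\psi\ne0$ with compact support in the interior of $I$, some $u\in\mathcal U$ with

$$\|\psi\|_2\le\|\psi\|_1+\int\psi''u.\tag{6}$$

By homogeneity and the symmetry of $\mathcal U$, we may assume $\max|\psi|=\psi(t_0)=2$. Put $\Phi(y):=y(2-y)/2$ for $y\in[0,2]$, and $\Phi(y):=0$ for $y<0$. Let

$$S_-:=\int_{t<t_0}\Phi(\psi(t))\,dt>0,\qquad S_+:=\int_{t>t_0}\Phi(\psi(t))\,dt>0.$$

Since $\psi^2/2=|\psi|-\Phi(|\psi|)$,

$$\|\psi\|_2\le\tfrac12+\tfrac12\|\psi\|_2^2\le\tfrac12+\|\psi\|_1-S_--S_+.\tag{7}$$

For $S>0$, let $p_S(y):=\min\{1/8,\ 3\Phi(y)/(128S)\}$. Define $u$ by

$$u(t_0)=-\tfrac3{256},\qquad u'=-p_{S_-}(\psi)\ \text{ on }t<t_0,\qquad u'=p_{S_+}(\psi)\ \text{ on }t>t_0.$$

On either side of $t_0$, $u$ rises by at most $3/128$, so $u\in\mathcal U$. On each side $\psi'u'$ is an exact derivative, and therefore

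$$\int\psi''u=-\int\psi'u'=\int_0^2p_{S_-}(y)\,dy+\int_0^2p_{S_+}(y)\,dy.$$

Given (7), inequality (6) follows if $S+\int_0^2p_S\ge1/4$ for every $S>0$. Substituting $S=3q/32$ and $z=1-y$, this becomes

$$\frac{3q}8+\int_0^1\min\Big\{1,\frac{1-z^2}q\Big\}dz\ge1.$$

If $q\ge1$, the left side is $3q/8+2/(3q)\ge1$. If $q<1$, put $z_0:=\sqrt{1-q}$. One minus the integral equals

$$\frac1q\int_{z_0}^1(z^2-z_0^2)\,dz=\frac{(1-z_0)^2(1+2z_0)}{3q}\le\frac{(1-z_0^2)^2}{3q}=\frac q3\le\frac{3q}8.$$

This proves the lemma. ■

We now rescale the empirical process. For $t\ge0$, let

$$Z(t):=\frac{F_n(ht)-F(ht)}{\delta h},\qquad\Pi(t):=\frac{F_n(ht)}{\delta h},\qquad\phi(t):=\frac{f(ht)}\delta,$$

so that $d\Pi=\phi\,dt+dZ$.

**Lemma 3** *Suppose that **C.1** and **C.2** hold, and fix $R\ge1$ and $\kappa\in(0,1)$. Then, w.p.a. 1, there is a function $\xi$ on $[0,\infty)$ such that:*

*i) $\sup_{t\ge0}|Z(t)-\int_0^t\xi|\le\kappa$;*

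*ii) $\int_I\xi^2\le(1+\kappa)^2\sup_{t\in I}f(ht)/M$ for every interval $I$ of length at most $2R$;*

*iii) $\sup_{t\le2R}|Z(t)|\le\kappa$.*

**Proof of Lemma 3.** Put $a:=2MRh$, and fix an integer $N>4R/\kappa^2$. Let $\bar W$ interpolate $W$ linearly between the multiples of $a/N$. Noting that $\sqrt n\,\delta h=\sqrt{2M\ell h}$, set

$$\xi(t):=\frac d{dt}\,\frac{\bar W(F(ht))-F(ht)W(1)}{\sqrt{2M\ell h}}.$$

On each grid cell, $W-\bar W$ is a Brownian bridge, whose absolute value exceeds $\sqrt{a\ell/N}$ with probability at most $2e^{-2\ell}$. There are $O(1/a)=O(e^\ell)$ cells in $[0,1]$. Hence, w.p.a. 1,

$$\sup_{[0,1]}\frac{|W-\bar W|}{\sqrt{2M\ell h}}\le\sqrt{R/N}<\kappa/2.$$

Since $\log n/n=o(\delta h)$, part i) follows from (4).

The integral of $(\bar W')^2$ over $N+1$ consecutive cells has the $\chi^2_{N+1}$ distribution. It exceeds $2(1+\kappa)\ell$ with probability $O(e^{-(1+\kappa/2)\ell})$. So, w.p.a. 1, this happens for none of the $O(e^\ell)$ such blocks that meet $[0,1]$. The interval $F(hI)$ has length at most $a$, and so lies in one block. Changing variables,

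$$\int_I\Big\{\frac d{dt}\bar W(F(ht))\Big\}^2dt\le2(1+\kappa)\ell h\sup_{t\in I}f(ht).$$

The term of $\xi$ containing $W(1)$ has $\mathbf L_2(I)$ norm at most $o_p(1)\{\sup_If(ht)/M\}^{1/2}$, uniformly in $I$. This proves ii).

Part iii) follows from (4) and $\sup_{[0,a]}|W|=O_p(\sqrt a)=o_p(\sqrt{\ell h})$. ■

The next lemma constructs an optimal density using knowledge of $f$.

**Lemma 4** *Suppose that Assumption 1 holds. For every $\gamma>0$ there is $A$ such that, if $\delta\to0$ and $\delta\ge Ar_n$, then w.p.a. 1 there is a compactly supported probability density $g$ on $[0,\infty)$ with*

$$\Delta_f(g)\le(1+\gamma)\delta,\qquad\Delta_F(g)\le(1+\gamma)\varepsilon_1,\qquad\Delta_\alpha(g)=\Delta_L(g)\le(1+\gamma)\varepsilon_2.$$

**Proof of Lemma 4.** Fix $\eta\in(0,1/2)$ with $2\eta^2M<f(0)$. We work on the event of Lemma 3 with $R=1/\eta$ and $\kappa=\eta^3$. Constants denoted by $C$, $C_1$ and $C_2$ depend only on $s$. We take $n$ large, depending on $\eta$ and $f$.

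We shall construct functions $u$ and $v$ on $[0,\infty)$ with $u(0)=u'(0)=0$, $du'=dZ-v\,dt$, and

$$|v|\le1+C\eta,\qquad|u'|\le\tfrac18+C\eta,\qquad|u|\le\tfrac3{256}+C\eta.\tag{8}$$

They will also satisfy $\phi+v\ge0$, and both $u$ and $\phi+v$ will vanish for large $t$.

This suffices. Indeed, $g(x):=f(x)+\delta v(x/h)$ is then nonnegative and compactly supported, and

$$F_n(x)-G(x)=\delta h\,u'(x/h),\qquad\int_0^x(F_n-G)=\delta h^2u(x/h).$$

Letting $x\to\infty$ shows that $g$ has mass one and mean $\bar X$, so that $\Delta_L(g)=\Delta_\alpha(g)$. For small $\eta$, the stated bounds follow from (1), (2) and (8).

**Step 1: The region where $f$ is not small.** Let $I_j:=[(j-1)R,(j+1)R]\cap[0,\infty)$ for $j\ge0$. For $j\ge1$, apply Lemma 2 to $\xi/(1+\kappa)$ on $I_j$, and multiply the solution by $1+\kappa$. Call the result $\tilde u_j$, and put

$$v_j:=\xi-\tilde u_j'',\qquad u_j(t):=\tilde u_j(t)+\int_{jR}^t\Big\{Z(y)-\int_0^y\xi\Big\}dy.$$

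For $j=0$, put $v_0:=0$ and $u_0(t):=\int_0^tZ$. By Lemma 3 and $\kappa R=\eta^2$, each pair $(u_j,v_j)$ satisfies (8) and $du_j'=dZ-v_j\,dt$ on $I_j$.

Fix a smooth $\theta\ge0$ with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\theta(\cdot-j)=1$. Being integrable and uniformly continuous, $f$ tends to zero at infinity. We can therefore fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $\{f\ge2\eta^2M\}$ and has compact support in $\{f>\eta^2M\}$. Put $\omega_j(t):=\chi(ht)\theta(t/R-j)$. For large $n$, we have $|\omega_j'|+|\omega_j''|\le C\eta$. Define

$$u^*:=\sum_{j\ge0}\omega_ju_j,\qquad v^*:=\sum_{j\ge0}\big(\omega_jv_j-2\omega_j'u_j'-\omega_j''u_j\big).$$

At each point at most two terms are nonzero, and $\sum_j\omega_j\le1$. Hence $(u^*,v^*)$ satisfies (8), and

$$d(u^*)'=\chi(ht)\,dZ-v^*dt,\qquad u^*(0)=(u^*)'(0)=0.$$

Both $u^*$ and $v^*$ vanish wherever $f(ht)\le\eta^2M$.

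**Step 2: The region where $f$ is small.** It remains to treat the measure $w\,dZ$, where $w(t):=1-\chi(ht)$. Call a cell $T_k:=(k,k+1]$ *active* if $w$ is not identically zero on it. For large $n$, every active cell has $k\ge2$, and $f(ht)\le3\eta^2M$ on its closure. By i) and ii) of Lemma 3, the oscillation of $Z$ on that closure is at most $C\eta$. The variation of $w$ there is at most one for large $n$, so integration by parts gives

$$\sup_{t\in T_k}\Big|\int_{(k,t]}w\,dZ\Big|\le C_1\eta.\tag{9}$$

For each active cell, we construct $\bar v_k$, supported in $[k-1,k+2]$ and bounded by $C\eta$, such that the measure

$$\nu_k:=\mathbf 1_{T_k}w\,dZ-\bar v_k\,dt$$

has zero mass and zero first moment. Let $E_k:=\{t\in T_k:\phi(t)\ge C_2\eta\}$, with $C_2$ specified in Case (a).

*Case (a): $E_k$ has measure at least $1/2$.* Let $\bar v_k$ be $\mathbf 1_{E_k}$ times the affine function that matches the integrals of $1$ and $t-k$ against $\mathbf 1_{T_k}w\,dZ$. By (9), these integrals are at most $2C_1\eta$ in absolute value. The uniform distribution on any set of measure at least $1/2$ has variance at least $1/48$, so the $2\times2$ system is uniformly nonsingular. Thus $|\bar v_k|\le C_2\eta$ for a constant $C_2$ determined by $C_1$ alone, and we use this constant to define $E_k$. It follows that $\phi+\bar v_k\ge0$.

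*Case (b): $E_k$ has measure less than $1/2$.* By Taylor's theorem, $\phi$ differs on $T_k$ from a polynomial of degree at most $m$ by no more than

$$Hh^s/\delta\le H(2M)^s(r_n/\delta)^{2s+1}.$$

Choose $A$ so that this is at most $\eta$. The polynomial is then bounded in absolute value by $(C_2+1)\eta$ on half of $T_k$. By the Remez inequality, a polynomial of degree at most $m$ on a unit interval is bounded by a constant, depending only on $m$, times its supremum on any subset of measure $1/2$. Hence $\phi\le C\eta$ on $T_k$.

For large $n$, this gives $f(ht)\le\eta^2M$, and so $w=1$ and $v^*=0$ on $T_k$. By (9), the mass of $d\Pi=\phi\,dt+dZ$ on $T_k$ is at most $C\eta$. Put

$$\bar v_k(t):=\frac12\int_{T_k}\mathbf 1\{|t-y|\le1\}\,d\Pi(y)-\phi(t)\mathbf 1_{T_k}(t).$$

Then $|\bar v_k|\le C\eta$. Moreover, $\nu_k$ is the difference between $\mathbf 1_{T_k}d\Pi$ and a symmetric smoothing of it, so both moments vanish. Note that $\bar v_k\ge0$ outside $T_k$, and $\phi+\bar v_k\ge0$ on $T_k$.

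In both cases, put $\bar u_k(t):=\int_0^t\nu_k([0,y])\,dy$. The two moment conditions imply that $\bar u_k$ is supported in $[k-1,k+2]$. By (9), $|\bar u_k|+|\bar u_k'|\le C\eta$.

**Step 3: Combining the two regions.** Set

$$u:=u^*+\sum_k\bar u_k,\qquad v:=v^*+\sum_k\bar v_k,$$

with sums over the active cells. Each point lies in at most four of the intervals $[k-1,k+2]$. Hence (8) holds, $du'=dZ-v\,dt$, and $u(0)=u'(0)=0$.

We check that $\phi+v\ge0$. Where $f(ht)>\eta^2M$, we have $\phi(t)\ge\eta^2M/\delta$, which exceeds $\sup|v|$ for large $n$. Any other point $t$ lies in an active cell $T_k$ and has $v^*(t)=0$. There, $\phi+\bar v_k\ge0$, and all other cells contribute nonnegative amounts.

Finally, every sufficiently distant cell is in Case (b) and contains no observation. For such a cell, $\nu_k=0$ and $\bar v_k=-\phi\mathbf 1_{T_k}$. Thus $u$ and $\phi+v$ vanish for large $t$. ■

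**Proof of Theorem 2.** We first bound the error of the pilot. Its bias is $O(d_n^s)=O(r_n)$ uniformly on $[0,\infty)$, by Taylor's theorem. Apply Lemma 3 with $\delta=r_n$, for which $h\asymp d_n$. It shows that, w.p.a. 1, the oscillation of $F_n-F$ on every interval of length $2d_n$ is at most a constant times $r_nd_n$. Since $K_0$ has bounded variation, integration by parts gives a constant $C_0$ such that

$$\|\tilde f-f\|_\infty\le C_0r_n\quad\text{w.p.a. 1}.\tag{10}$$

In particular, $\tilde M\to_pM$.

Let $g$ be the density given by Lemma 4 with $\gamma/2$ in place of $\gamma$. Extend $g$ evenly to $\mathbb R$, convolve it with a smooth symmetric probability kernel of vanishing width, and restrict the result to $[0,\infty)$. This gives continuous probability densities. Since $f$ is uniformly continuous, their uniform distance from $f$ is at most $\Delta_f(g)+o(1)$.

Each of these densities can be approximated uniformly by elements of $\mathcal D$, with all supports in a fixed compact set. Along these approximations the CDFs converge uniformly to $G$, and so $\Delta_F$, $\Delta_\alpha$ and $\Delta_L$ converge to their values at $g$. By (3) and (10), w.p.a. 1,

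$$\Lambda(\hat f)\le1+\gamma/2+C_0/A+o_p(1),\qquad\Delta_f(\hat f)\le\delta\Lambda(\hat f)+C_0r_n.$$

Enlarging $A$ proves the first assertion.

If $\delta/r_n\to\infty$, the first assertion holds for every $\gamma$. Theorem 1, applied with $(1+\gamma)\delta$, then shows that the last three ratios converge to one. By Theorem 1 applied with $(1-\gamma)\delta$, the event $\Delta_f(\hat f)\le(1-\gamma)\delta$ would force $\Delta_F(\hat f)/\varepsilon_1\ge(1-o_p(1))/(1-\gamma)$. Its probability therefore tends to zero, and the first ratio also converges to one. ■

**Proof of Corollary 1.** For i), we have $\varepsilon_2\asymp\rho_n$ whenever $\delta$ is a constant multiple of $r_n$. Apply Lemma 4 with $Ar_n$, and approximate its density as above. For the criterion defined with $\delta=r_n$, this gives $\Lambda(\hat f)=O_p(1)$, which proves the upper bounds. The lower bound is Theorem 1 with $\delta=Br_n$, for arbitrarily large fixed $B$.

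For ii), suppose that $n\delta^3/\log^2n\to\infty$. Then $\delta/r_n\to\infty$ and $n\varepsilon_2\to0$, so Theorem 2 gives the required estimator. Otherwise, along a subsequence, $\Delta_f=O_p(\delta)$ implies that $\Delta_f\le B(\log^2n/n)^{1/3}$ with probability at least $1/2$, for some $B$. At this accuracy, $n\varepsilon_2\to M^2/(192B^3)>0$. Theorem 1 then rules out $\Delta_\alpha=o_p(1/n)$. ■

### A.3 Proof of Theorem 3

**Proof of Theorem 3.** Define

$$R_1(t):=\int_{-\infty}^tK-\mathbf 1\{t\ge0\},\qquad R_2(t):=\int_{-\infty}^tR_1.$$

Both functions have compact support and bounded variation, and $\int R_2=\frac12\int t^2K(t)\,dt$.

**Step 1: Two inequalities for the kernel.** These are of the type proved by Taikov (1968). If $K^\wedge$ is the Fourier transform of $K$, then $|R_k^\wedge(\omega)|=|1-K^\wedge(\omega)|/|\omega|^k$. For complex $z$ and $a>0$, we have $|z|^2+a|1-z|^2\ge a/(1+a)$. Plancherel's theorem therefore gives, for every $\lambda>0$,

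$$\|K\|_2^2+\lambda^{2k}\|R_k\|_2^2\ge\frac\lambda{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^{2k}}=\begin{cases}\lambda/2,&k=1,\\\lambda/(2\sqrt2),&k=2.\end{cases}$$

Choosing $\lambda^{2k}=\|K\|_2^2/\{(2k-1)\|R_k\|_2^2\}$ yields

$$\|K\|_2\|R_1\|_2\ge\frac14,\qquad\|K\|_2^3\|R_2\|_2\ge\frac{3\sqrt3}{128}.\tag{11}$$

**Step 2: The bandwidth cannot be small.** Apply Lemma 1 with $\psi=K$ and the centerings $bf(x)/a$, $a\in[1/2,2]$. Since $\Delta_f(\hat f_K)\le\delta$ w.p.a. 1 and $c_n\to_p1$, we obtain

$$\delta b\ge(1-o(1))\|K\|_2\tau_n(b),\quad\text{that is,}\quad\frac b{\log(1/b)}\ge(1-o(1))\|K\|_2^2\,\frac h\ell.$$

The function $b/\log(1/b)$ is increasing and $\log(1/h)\sim\ell$. Hence

$$b\ge(1-o(1))\|K\|_2^2\,h.\tag{12}$$

**Step 3: The distances from the empirical curves.** Put

$$U_1(x):=\int_0^x\hat f_K-F_n(x),\qquad U_2(x):=\int_0^xU_1,$$

and let $H_1:=F_n$ and $H_2(x):=\int_0^xF_n$. For $k=1,2$ and $x\ge L_Kb$,

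$$U_k(x)=c_nb^{k-1}\int R_k\Big(\frac{x-y}b\Big)dF_n(y)+(c_n-1)H_k(x)+P_k(x),\tag{13}$$

where $P_k$ is a random polynomial of degree less than $k$. At each fixed $x>0$, the first term equals $b^k\{f(x)\int R_k+o_p(1)\}$, because $nb\to\infty$.

By (12), $b^k/\varepsilon_k$ is at least a positive constant times $1/\delta$. It therefore suffices to work on the event $\Omega_k:=\{\|U_k\|_\infty\le b^k\}$.

Take a $k$th difference of (13) at fixed points where the $k$th difference of $E[H_k]$ is nonzero. This removes $P_k$ and shows that $c_n-1=O_p(b^k)$ on $\Omega_k$. Replacing $H_k$ by $E[H_k]$ in (13) then causes an error $O_p(b^k/\sqrt n)$, uniformly on compact sets. Thus, on $\Omega_k$ and uniformly over $x\in J$,

$$\frac{U_k(x)}{c_nb^{k-1}}=\int R_k\Big(\frac{x-y}b\Big)dF_n(y)-\zeta(x)+O_p(b/\sqrt n).$$

Here $\zeta$ lies in the span of $1$, $x$ and $E[H_k]$, and $\sup_J|\zeta|\le\|R_k\|_\infty+1$ w.p.a. 1. This bounded subset of a fixed space of dimension at most three satisfies the covering condition of Lemma 1. That lemma and (12) give, on $\Omega_k$,

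$$\|U_k\|_\infty\ge(1-o_p(1))\|R_k\|_2\,b^{k-1}\tau_n(b)\ge(1-o_p(1))\|R_k\|_2\|K\|_2^{2k-1}\delta h^k.$$

By (2) and (11), the right side is at least $(2-o_p(1))\varepsilon_1$ for $k=1$, and at least $(2\sqrt3-o_p(1))\varepsilon_2$ for $k=2$.

**Step 4: Kernels with a nonzero second moment.** If $f$ lies in the span of $1$, $x$ and $\int_0^xF$ on $(0,\infty)$, then $f''$ is a constant multiple of $f$. The only densities on $[0,\infty)$ with this property are exponential. So, for nonexponential $f$, there are finitely many points $x_i>0$ and weights $w_i$ that annihilate this span and satisfy $\sum_iw_if(x_i)=1$. On $\Omega_2$, (13) gives

$$\sum_iw_iU_2(x_i)=b^2\Big\{\frac12\int t^2K(t)\,dt+o_p(1)\Big\}.$$

Hence, on $\Omega_2$ and on its complement, $\|U_2\|_\infty$ is at least a positive constant times $b^2$, w.p.a. 1. Since $h^2=256\varepsilon_2/(3\delta)$, the last assertion follows from (12). ■
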